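# Replacing Max-Weight in Wireless Scheduling with Switching Costs: An Example Whose Optimal Backlog Is a Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When base stations sleep to save energy and every switch has a cost, a natural design gives the traffic and channel statistics to a slow activation rule and lets a fast channel scheduler work from queue lengths. We ask how much backlog this design needs to come within $\epsilon$ of the optimal cost. We study an explicit network of $N\ge2$ interfering cells with rates quantized in steps of at most $\epsilon^2$, in the worst case over its statistics. With Max-Weight and the best activation rule, the backlog is $\Theta(\epsilon^{-3/2})$. With the best memoryless, time-invariant scheduler that does not know the statistics, it is $o(\epsilon^{-3/2+1/(2N)})$. This exponent is exact if and only if the Kakeya conjecture for lower Minkowski dimension holds in $\mathbb R^N$. The optimal exponent is therefore $5/4$ for two cells and $4/3$ for three. For every $N$ it is at least $5/4$, whereas a scheduler that is told the statistics attains exponent $1$.

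## I. Introduction

Dense cellular networks save energy by turning off base stations (BSs). Changing the state of a BS is itself costly, so the active set should change rarely, while rates can be reallocated in every slot.

Krishnasamy, Akhil, Arapostathis, Sundaresan and Shakkottai [1] proposed a two-layer policy for this setting. The slow layer uses known or learned statistics to resample the active set at rare random times. The fast layer runs Max-Weight [2], which sees only the current queues and channels. They proved stability at a cost arbitrarily close to the optimum, and discussed the effect on queue lengths qualitatively.

We ask how far this design can be improved. The slow layer may be any causal rule that knows the statistics. The fast layer may be any fixed, possibly randomized, function of the current active set, queues and channels.

In our example, the scheduler must weight the users by the correct prices to accuracy $\sqrt\epsilon$. It can read these prices only from the position of the queue vector, so each price vector needs its own region of queue space. The switching cost forces uninterrupted runs of about $1/\epsilon$ slots. During a run, the queue vector moves along a line whose direction depends on the unknown arrival rates. Each region must therefore contain most of a long segment in every direction of a spherical cap. How small such a region can be is the Kakeya problem.

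### Main Contributions

All results concern the network of Section II, which is a special case of the model of [1] with finely quantized rates. Put
$$\beta=\frac32-\frac1{2N}.$$

| Activation (statistics known) | Channel scheduling | Worst-case backlog at cost gap $\epsilon$ |
|---|---|---|
| Rule of [1] | Arbitrary | $\Omega(\epsilon^{-2})$ |
| Best | Max-Weight | $\Theta(\epsilon^{-3/2})$ |
| Best | Best memoryless, statistics unknown | $\epsilon^{-\beta+o(1)}$ iff Kakeya holds in $\mathbb R^N$ |
| Best | Best, statistics known | $\Theta(\epsilon^{-1})$ |

1. **Limits of the existing layers.** Each layer of [1] forces a suboptimal exponent, however the other layer is redesigned (Theorem 1).
2. **Equivalence with the Kakeya conjecture.** We bound the best backlog from both sides in terms of the least volume of a neighborhood of a Kakeya set (Theorems 2 and 3). This determines the exponent for $N=2,3$.
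3. **The information that the fast layer needs.** For $N=2,3$, and whenever the conjecture holds, reaching backlog $\epsilon^{-1+o(1)}$ takes exactly $(\frac{N-1}2+o(1))\log_2(1/\epsilon)$ bits of one-time advice about the statistics.

### Related Work

Without switching costs, Berry and Gallager [3] and Neely [4] established square-root energy–delay laws under strict convexity. Wang, Llorca, Tulino and Javidi [5] give an $[O(\epsilon),O(1/\epsilon)]$ cost–backlog guarantee for cloud networks with reconfiguration costs, in a model without fading.

The view of the queue vector as a Lagrange multiplier is developed by Huang and Neely [6]. Huang, Liu and Hao [7] reduce backlog by learning this multiplier, and our informed scheduler uses the same idea. Liu, Tan and Xu [8] prove finite-time lower bounds for Max-Weight. Xu and Zhong [9] study how memory and information restrict the capacity region. Bouman, Borst and van Leeuwaarden [10] derive delay lower bounds from slowly mixing activity processes, which is the mechanism in Theorem 1(a). We know of no earlier link between cost–backlog tradeoffs and Kakeya sets.

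A *Kakeya set* is a compact subset of $\mathbb R^N$ containing a unit segment in every direction. It can have volume zero [11]. Every Kakeya set has Hausdorff dimension $N$, and hence lower Minkowski dimension $N$, when $N=2$ (Davies [12]) and $N=3$ (Wang and Zahl [13, Theorem 1.1]). A recent preprint [14] announces the same for $N=4$. We use these results and prove no new bound on Kakeya sets.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $K^\delta$ is the closed $\delta$-neighborhood of $K$. We write
$$\overline{\rm avg}\,X=\limsup_{t\to\infty}\frac1t\sum_{s\le t}\mathbb EX(s),$$
and call the corresponding liminf the lower average. The model has a small parameter $\kappa$, and $O(\kappa)$ hides factors depending only on $N$. Positive constants $c,C$ may depend on $N$, $\kappa$ and the cost coefficients, and on nothing else. Throughout, $\epsilon$ is sufficiently small.

## II. System Model

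There are $N\ge2$ BSs, each with one user. Fix a small $\kappa>0$, depending only on $N$, with $1/\kappa$ an integer.

Data is measured in units of $D$ packets, where $D$ is any multiple of $2/\kappa$ with $D\ge\epsilon^{-2}$. Rates and queues thus lie in the lattice $G=D^{-1}\mathbb Z^N$. Each user receives about one unit per slot, so backlog in these units is proportional to delay in slots. For $\mathcal E\subset G$, put ${\rm vol}(\mathcal E)=D^{-N}\#\mathcal E$.

### A. Arrival and Channel Model

The *statistics* are a pair $(\theta,\lambda)$ with
$$\theta\in[\tfrac14,\tfrac34]^N,\qquad \lambda\in G,\qquad \big|\lambda_m-(1-\tfrac1{4N})\big|\le\kappa\quad\text{for all }m.$$
The arrival vector $A(t)$ is uniform on $\lambda+(G\cap[-\kappa,\kappa]^N)$. The channel state $H(t)\in\{0,1\}^N$ has independent coordinates with means $\theta_m$. All these vectors are independent.

Let $\Gamma_h={\rm diag}(1+\kappa h_m)$ and $b=N-\frac12$. With all BSs on, the feasible rates in state $h$ are
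$$\mathcal R(\mathbf 1,h)=\{r\in G:r\ge0,\ \|\Gamma_h^{-1}r\|^2\le N\}\ \cup\ \{b\Gamma_he_m:1\le m\le N\}.$$
So the cells either share an ellipsoidal rate region, or one cell transmits alone using a *solo vector* $b\Gamma_he_m$. For $j\in\{0,1\}^N$, the set $\mathcal R(j,h)$ is obtained by zeroing the coordinates of the sleeping BSs. The number of active BSs is $|j|$.

### B. Resource Allocation

In slot $t$, the *activation rule* chooses $J(t)\in\{0,1\}^N$. It may use the statistics, the past and randomness. Let $\mathcal G_t$ be the history up to and including this choice.

The channels of the active BSs are then observed, and a rate $S(t)\in\mathcal R(J(t),H(t))$ is chosen. Neither decision uses $A(t)$. Starting from $Q(1)=0$, the queues evolve as
$$Q(t+1)=Q(t)+A(t)-S(t)+U(t),\qquad U(t)=(S(t)-Q(t)-A(t))^+.$$
For fixed $\mathsf C_0,\mathsf C_1>0$, the *cost* and *backlog* of a policy are
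$$\overline{\rm avg}\,\big[\mathsf C_0\|(J(t-1)-J(t))^+\|_1+\mathsf C_1|J(t)|\big]\qquad\text{and}\qquad\overline{\rm avg}\,\|Q(t)\|_1.$$

**Definition 1 (Scheduler).** A scheduler draws $S(t)$, using fresh randomness, from a distribution that is a fixed function of $(J(t),Q(t),H(t)|_{J(t)})$.

Max-Weight, which maximizes $Q(t)\cdot r$, is a scheduler. No continuity or monotonicity in $Q(t)$ is required of a general scheduler.

## III. Optimization Framework

### A. Near-Optimal Cost and Minimum Backlog

Let $\mathsf C^*$ be the least value of $\mathsf C_1\mathbb E|J|$ over static-split rules, that is, i.i.d. randomized rules, whose mean service is at least $\lambda$. This is the value of the linear program of [1], shown there to be the infimum of the cost over stabilizing ergodic Markov policies. A policy is *$\epsilon$-optimal* if its backlog is finite and its cost is at most $\mathsf C^*+\epsilon$.

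**Definition 2 (Minimum backlog).** $B_L(\epsilon)$ is the infimum of the numbers $B$ for which some list of $L$ schedulers has the following property. For every $(\theta,\lambda)$, some scheduler on the list and some activation rule form an $\epsilon$-optimal policy with backlog at most $B$. When the list consists of Max-Weight alone, we write $B_{\rm MW}(\epsilon)$.

The list may depend on the network and on $\epsilon$. Thus $B_1$ describes the best scheduler that does not know the statistics, and $B_L$ allows it $\log_2L$ bits of advice. All our bounds are uniform in $D$.

### B. Prices and Loss

Define the price vector $y$ by $y_m=1/(b(1+\kappa\theta_m))$, and put $\hat y=y/\|y\|$. For $w\ge0$, the maximizer of $w\cdot r$ over the continuous ellipsoid is
$$r^*(w,h)=\sqrt N\,\Gamma_h^2w/\|\Gamma_hw\|.$$
Let $u(h)$ be $r^*(y,h)$ rounded down to $G$, and let $v=\lambda-\mathbb Eu(H)$. Define $\gamma$ and $m^*$ by
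$$\mathbb E[y\cdot r^*(y,H)]=1+\gamma(N-1),\qquad y\cdot\lambda=1+\gamma(m^*-1).$$
Direct substitution gives
$$u(h)=\mathbf 1+O(\kappa),\quad v=-\tfrac1{4N}\mathbf 1+O(\kappa),\quad\gamma=\tfrac1{2b(N-1)}+O(\kappa),\quad m^*=\tfrac{N+1}2+O(\kappa).\tag{1}$$

Put $g(j)=1+\gamma(|j|-1)$. The *loss* in slot $t$ is
$$\ell(t)=\mathbb E[g(J(t))-y\cdot S(t)\mid\mathcal G_t].$$
Call a unit vector *admissible* if it is within $4\kappa$ of $\mathbf 1/\sqrt N$. Every $\hat y$ is within $2\kappa$ of this point.

**Lemma 1.**

(a) For every $j$, $\mathbb E\max_{r\in\mathcal R(j,H)}y\cdot r\le g(j)$, so $\ell\ge0$. If $|J|\notin\{1,N\}$, then $\ell\ge c$. If one BS is on and uses its solo vector, then $\ell=0$. If $J=\mathbf 1$, then
$$\ell=\mathbb E[y\cdot(r^*(y,H)-S)\mid\mathcal G_t]\ge c\,\mathbb E[\|S-r^*(y,H)\|^2\mid\mathcal G_t].$$

(b) Let $w\ge0$ be a unit vector, and let $r$ maximize $w\cdot r$ over $\mathcal R(\mathbf 1,h)$. If $r$ is not a solo vector, then $\|r-r^*(w,h)\|\le C\epsilon$. If $w$ is admissible, then $r=\mathbf 1+O(\kappa)$ and
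$$\|r-u(h)\|\le C(\|w-\hat y\|+\epsilon),\qquad y\cdot(r^*(y,h)-r)\le C(\|w-\hat y\|^2+\epsilon^2).$$

**Lemma 2.**

(a) We have $0\le\mathsf C^*-\mathsf C_1m^*\le C\epsilon^2$. A policy with finite backlog has cost
$$\mathsf C_1m^*+\overline{\rm avg}\,\Big[\frac{\mathsf C_1}\gamma\big(\ell(t)+y\cdot U(t)\big)+\mathsf C_0\|(J(t-1)-J(t))^+\|_1\Big].$$

(b) Every $\epsilon$-optimal policy satisfies
$$\overline{\rm avg}\,\mathbb 1\{J(t)\ne J(t-1)\}\le C\epsilon,\qquad\overline{\rm avg}\,\mathbb 1\{J=\mathbf 1\}\big(\|S-u(H)\|+\|U\|\big)\le C\sqrt\epsilon.$$
Each of the events $\{J=\mathbf 1\}$ and $\{|J|=1\}$ has lower average probability at least $1/3$. The backlog is at least $c/\epsilon$.

Both lemmas are proved in Appendix A.

## IV. Channel Scheduling with Unknown Statistics

### A. A Cyclic Policy

A *weighted scheduler* assigns a unit vector $w(q)$ to each queue state $q$. When all BSs are on, it maximizes $w(Q(t))\cdot r$. When a single BS with a nonempty queue is on, it uses the solo vector. Max-Weight is the case $w(q)=q/\|q\|$.

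Our activation rule keeps all BSs on for $T$ slots, which we call a *run*. It then wakes them one at a time to bring the queues back near a base point $x$.

**Lemma 3.** Let $T$ be a large integer and $x\ge4T\mathbf 1$. Consider a weighted scheduler with $w(q)$ admissible whenever $\|q-x\|_\infty\le T$. There is an activation rule that, after a start-up of bounded length, works in cycles that each begin with a run of $T$ slots. It has the following properties.

(a) The backlog is at most $\|x\|_1+3NT$. During a run, $\|Q-x\|_\infty\le T$, no service is unused, and every queue falls by at least $1/(8N)$ per slot.

(b) Each run starts within distance $T^{2/3}$ of $x$ with probability at least $1-1/T$.

(c) If the expected total loss of every run is at most $\Lambda$, the cost is at most $\mathsf C^*+C(\Lambda+1)/T$.

The proof is in Appendix B.

### B. Performance Guarantees

The known-statistics activation rule of [1] has parameters $\epsilon_s\in(0,1)$ and a distribution $\sigma$. In each slot, independently of the arrivals and channels, it resamples the active set from $\sigma$ with probability $\epsilon_s$ and otherwise keeps it.

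**Theorem 1.** In the network of Section II:

(a) Every $\epsilon$-optimal policy with this activation rule has backlog at least $c\epsilon^{-2}$, whatever the statistics, $\sigma$, $\epsilon_s$ and the rate allocation.

(b) $c\,\epsilon^{-3/2}\le B_{\rm MW}(\epsilon)\le C\epsilon^{-3/2}$.

*Proof Outline.* Random resampling makes the cumulative service fluctuate by order $\epsilon^{-2}$ over $\epsilon^{-3}$ slots. Max-Weight is efficient only in a cone of aperture $\sqrt\epsilon$, and a run of length $1/\epsilon$ must fit across that cone. See Appendix C. ∎

For general schedulers, define
$$\mathcal V(\delta)=\inf\{{\rm vol}(K^\delta):K\subset\mathbb R^N\text{ is a Kakeya set}\}.$$
This function is nondecreasing, is at least $c\delta^{N-1}$, and tends to $0$ with $\delta$ by [11].

**Theorem 2.** In the network of Section II, for every $L\ge1$,
$$c\max\Big\{\frac1\epsilon,\ \frac{\mathcal V(\epsilon^{1/2})^{7/2}}{\epsilon^\beta L^{1/N}}\Big\}\ \le\ B_L(\epsilon)\ \le\ C\max\Big\{\frac1\epsilon,\ \frac1{\epsilon^\beta L^{1/N}}\Big\}.$$
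Moreover, $B_1(\epsilon)\ge\epsilon^{-5/4+o(1)}$ for every fixed $N\ge2$.

*Proof Outline.* For the upper bound, give each price vector in a net its own cube of queue space. For the lower bound, the states at which a scheduler is efficient for a given $\theta$ must follow almost all of a segment in each of many directions (Lemma 4). These sets are disjoint for separated prices, and we add their volumes. See Appendix D. ∎

Kakeya sets give a strictly better scheduler than cubes do.

**Theorem 3.** In the network of Section II,
$$B_1(\epsilon)\le C\,\epsilon^{-\beta}\,\mathcal V(\epsilon^{1/4})^{1/(4N)}=o(\epsilon^{-\beta}).$$

*Proof Outline.* Several nearby prices share one cube, each occupying a random translate of a thickened Kakeya set. The few segments that suffer too much overlap are moved to separate cubes, where they are packed in parallel. See Appendix E. ∎

**Corollary 1.** Fix $N\ge2$. Then $B_1(\epsilon)=\epsilon^{-\beta+o(1)}$ as $\epsilon\to0$ if and only if every Kakeya set in $\mathbb R^N$ has lower Minkowski dimension $N$. In particular,
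$$B_1(\epsilon)=\epsilon^{-5/4+o(1)}\ \text{ for }N=2,\qquad B_1(\epsilon)=\epsilon^{-4/3+o(1)}\ \text{ for }N=3.$$

The proof is in Appendix F. The result announced in [14] would give the exponent $11/8$ for $N=4$.

### C. Discussion: Scope of the Results

The condition $D\ge\epsilon^{-2}$ makes the rate region strictly convex at the accuracy that matters. We make no claim about the limit $\epsilon\to0$ with $D$ fixed.

The upper bounds give the activation rule the true statistics. The lower bounds on $B_{\rm MW}$ and $B_L$ also cover activation rules that learn them, including the explore-exploit rule of [1]. Schedulers with their own memory or clock fall outside Definition 1.

## V. Straight Runs of the Queue Process

This section proves the main tool for the lower bounds. Fix the statistics and a scheduler $\phi$. For a slot with $J=\mathbf 1$ and $Q=q$, put
$$d(q)=\mathbb E\|S-u(H)\|,\qquad\Delta(q)=d(q)+\mathbb E\|U\|.$$
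Given $T$, define the set of efficient states
$$\mathcal E_\theta^\phi=\{q\in G:\ q_m>0\text{ for all }m,\ \ d(q)\le T^{-1/2}\}.$$
This set does not depend on $\lambda$, while the drift $v$ does.

**Lemma 4.** Let $0<p\le1$ and $T=\lfloor p^2/\epsilon\rfloor>64N^2$. Suppose an $\epsilon$-optimal policy uses $\phi$ and has backlog at most $B$. Then there is an $x$ with $\|x\|\le CB$ such that all but $CpT$ of the indices $n\in\{1,\dots,T\}$ satisfy
$${\rm vol}\big(\mathcal E_\theta^\phi\cap{\rm Ball}(x+nv,\sqrt T)\big)\ge c\,(pT)^{N/2}.\tag{2}$$

We call an index satisfying (2), and its center $x+nv$, *good*. Since $B\ge c/\epsilon\ge cT$ by Lemma 2, all these balls lie within distance $CB$ of the origin.

*Proof.* Write $\mathcal E=\mathcal E_\theta^\phi$. If $q_m=0$, then $U_m\ge S_m-A_m$, and (1) gives
$$\|S-u(H)\|+\|U\|\ge u_m(H)-A_m\ge1/(8N).$$
Hence $\Delta(q)\le T^{-1/2}$ implies $q\in\mathcal E$.

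*Step 1: Smoothing by the arrivals.* Let $\Sigma_n$ be a sum of $n\ge1$ arrival vectors. For $z\in G$,
$$\mathbb P(\Sigma_n=z)\le C(D\sqrt n)^{-N},\qquad d_{\rm TV}(\Sigma_n,\Sigma_n+z)\le C\|z\|/\sqrt n.\tag{3}$$
Indeed, the characteristic function of the uniform law on $k\ge2$ consecutive integers has modulus at most $(1+ck^2\xi^2)^{-1/2}$ for $|\xi|\le\pi$. By Fourier inversion, its $n$-fold convolution has atoms at most $C/(k\sqrt n)$, the case $n=1$ being immediate. This convolution is unimodal, so its total variation distance from its unit shift equals its largest atom. Apply these facts to each coordinate with $k=2\kappa D+1$. Both bounds persist when an independent $G$-valued vector is added to $\Sigma_n$.

*Step 2: Choosing a starting point.* For a time $t$, let $\chi_s$ indicate the event $J(t)=\dots=J(t+s)=\mathbf 1$, and write $Q_s=Q(t+s)$. Put
$$Z=1-\chi_T+T^{-1/2}\sum_{s=0}^T\chi_s\Delta(Q_s).$$
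Lemma 2(b) gives
$$\overline{\rm avg}\,\chi_0Z\le CT\epsilon+C\sqrt{T\epsilon}\le Cp.$$
So $\overline{\rm avg}\,\chi_0(Z/p+\|Q_0\|/B)\le C$, while $\chi_0$ has lower average at least $1/3$. Consequently there are a time $t$ and a history with $J(t)=\mathbf 1$ for which $x=Q(t)$ satisfies $\|x\|\le CB$ and $\mathbb E[Z\mid\mathcal G_t]\le Cp$.

Condition on this history, and put $\eta_s=\mathbb E[\chi_s\Delta(Q_s)]$.

*Step 3: Comparison with a random walk.* Let $W_n$ be a sum of $n$ independent copies of $A-u(H)$, and set $F_n(z)=\mathbb P(z+W_n\in\mathcal E)$. We replace one step at a time, as in Lindeberg's method.

Let $s<n\le T$ and $i=n-s-1$, and suppose $\chi_s=1$. Write $A,H,S,U$ for the variables of slot $t+s$. Then
$$F_i(Q_{s+1})\le F_i(Q_s+A-S)+C\|U\|/\sqrt{i+1}.$$
For $i\ge1$ this follows from (3). For $i=0$ it holds because $Q_{s+1}\in\mathcal E$ forces $U=0$.

Now average over $A$, which is independent of $(H,S)$ and the past. By (3) for $i+1$ arrivals, replacing $S$ by $u(H)$ changes the first term by at most $C\|S-u(H)\|/\sqrt{i+1}$. Averaging over $(H,S)$ and using $\chi_{s+1}\le\chi_s$, we obtain
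$$\mathbb E[\chi_{s+1}F_{n-s-1}(Q_{s+1})]\le\mathbb E[\chi_sF_{n-s}(Q_s)]+\frac{C\eta_s}{\sqrt{n-s}}.$$
Summing over $s$ gives
$$\mathbb P(\chi_n=1,\ Q_n\in\mathcal E)\le F_n(x)+C\sum_{s<n}\frac{\eta_s}{\sqrt{n-s}}.$$
By Markov's inequality, the left side is at least $\mathbb P(\chi_T=1)-\sqrt T\eta_n$. Averaging over $n$ yields
$$\frac1T\sum_{n=1}^T(1-F_n(x))\le\mathbb P(\chi_T=0)+\frac C{\sqrt T}\sum_{s=0}^T\eta_s\le Cp.$$

*Step 4: From probability to volume.* All but $CpT$ indices therefore satisfy both $F_n(x)\ge1/2$ and $n\ge pT$. Since $\mathbb E\|W_n-nv\|^2=O(\kappa^2)n\le T/4$, for such $n$ the point $x+W_n$ lies in $\mathcal E\cap{\rm Ball}(x+nv,\sqrt T)$ with probability at least $1/4$. The first bound in (3) now gives (2). ∎

## VI. Conclusion

In the network studied here, the statistics are needed at both time-scales. Better activation lowers the backlog exponent of the policy of [1] from at least $2$ to $3/2$. Replacing Max-Weight by another memoryless scheduler lowers it to $\frac32-\frac1{2N}$. A further polynomial improvement within this design, even along a sequence of cost gaps, is possible exactly when the Kakeya conjecture for lower Minkowski dimension fails in $\mathbb R^N$. Passing the prices to the scheduler gives the optimal exponent $1$.

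## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $w\ge0$ be a unit vector and $r$ a point of the ellipsoid. Put $a=\Gamma_h^{-1}r$ and $a^*=\Gamma_h^{-1}r^*(w,h)$, so that $\|a\|\le\|a^*\|=\sqrt N$. Then
$$w\cdot(r^*(w,h)-r)=\frac{\|\Gamma_hw\|}{\sqrt N}(N-a^*\!\cdot a)\ge\frac{\|\Gamma_hw\|}{2\sqrt N}\|a^*-a\|^2,\tag{4}$$
with equality on the boundary of the ellipsoid.

(a) There are four cases.

- If $j=0$, there is no service, and $g(j)=1-\gamma\ge c$.
- If $|j|=1$, the solo vector is the largest rate because $b>\sqrt N$. Its mean price is $1=g(j)$.
- If $1<|j|<N$, every feasible rate has $y\cdot r\le\max\{1,\sqrt{N(N-1)}/b\}+O(\kappa)=1+O(\kappa)$, while $g(j)\ge1+\gamma$.
- If $j=\mathbf 1$, use the definition of $\gamma$ and (4) with $w=\hat y$. For a solo vector $r$, we have $y\cdot(r^*(y,h)-r)=N/b-1+O(\kappa)\ge c$, which suffices because rates are bounded.

(b) Rounding $r^*(w,h)$ down gives a feasible rate, so
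$$w\cdot(r^*(w,h)-r)\le\sqrt N/D\le\sqrt N\epsilon^2.$$
If $r$ is not a solo vector, (4) gives $\|r-r^*(w,h)\|\le C\epsilon$.

If $w$ is admissible, then $w\cdot r\ge\sqrt N-O(\kappa)$. A solo vector has weight only $b/\sqrt N+O(\kappa)$, so $r$ is not one. The map $r^*(\cdot,h)$ is Lipschitz on the unit sphere, which gives $r=\mathbf 1+O(\kappa)$ and the bound on $\|r-u(h)\|$. Finally, with $r'=r^*(w,h)$,
$$\hat y\cdot(r^*(y,h)-r)=\hat y\cdot(r^*(y,h)-r')+w\cdot(r'-r)+(\hat y-w)\cdot(r'-r).$$
The first term is at most $C\|w-\hat y\|^2$ by the equality case of (4). The other two are at most $C\epsilon^2$ and $C\epsilon\|w-\hat y\|$. ∎

*Proof of Lemma 2.* (a) By Lemma 1(a), a static-split rule that serves $\lambda$ has $\mathbb Eg(J)\ge y\cdot\lambda$. Hence $\mathsf C^*\ge\mathsf C_1m^*$.

Conversely, use $J=\mathbf 1$ and rate $u(H)$ with probability
$$\sigma_0=\frac{y\cdot\lambda-1}{y\cdot\mathbb Eu(H)-1}=\frac12+O(\kappa),$$
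and use BS $m$ alone with probability $y_m(\lambda_m-\sigma_0\mathbb Eu_m(H))>0$. These probabilities sum to one, and the mean service is $\lambda$. Also $\mathbb E|J|=1+(N-1)\sigma_0\le m^*+C/D$.

For any policy, the queue recursion gives
$$\mathbb E[\ell(t)+y\cdot U(t)]=\gamma(\mathbb E|J(t)|-m^*)+y\cdot\mathbb E[Q(t+1)-Q(t)].\tag{5}$$
Queue increments are bounded, so $\sum_{s\le t}\mathbb E\|Q(s)\|_1\ge c(\mathbb E\|Q(t)\|_1)^2$. Finite backlog therefore implies $\mathbb E\|Q(t)\|_1=o(t)$. Averaging (5) proves the cost formula.

(b) All terms in the cost formula are nonnegative. So $\ell$, $\|U\|$ and the number of switch-offs each have upper average at most $C\epsilon$. The total number of switch-ons exceeds that of switch-offs by at most $N$, which gives the first bound. The second follows from Lemma 1(a) and the Cauchy–Schwarz inequality.

By Lemma 1(a), the event $|J|\notin\{1,N\}$ has upper average probability at most $C\epsilon$. By (5), the time average of $\mathbb E|J|$ is eventually within $C\epsilon$ of $m^*=\frac{N+1}2+O(\kappa)$. This gives both frequency bounds.

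Finally, take $n=\lfloor c'/\epsilon\rfloor$ with $c'$ small. With lower average probability at least $1/6$, a single BS is on at time $t$ and $J$ stays unchanged for the next $n$ slots. A sleeping queue then reaches at least $n/2$. So the backlog is at least $n/12$. ∎

## Appendix B: Proof of Lemma 3

For small $\kappa$, each coordinate of $A$ lies in $[\frac12,1]$, and each solo rate lies in $[b,N]$.

*Start-up.* Until $Q_m\ge x_m-1$ for all $m$, act as follows. If the largest excess $Q_m-x_m$ is at least $N$, wake only a BS that attains it. Otherwise wake none.

A queue below $x_m-1$ grows by at least $1/2$ per slot, and a queue that has reached this level stays at or above it. So the start-up has bounded length.

While it lasts, some queue is below $x_m-1$, so arrivals add at most $N-1$ per slot to $\Phi=\sum_m(Q_m-x_m)^+$. If $\Phi\ge N^2$, service removes at least $b>N-1$ from $\Phi$. Hence the start-up ends with $\|Q-x\|_\infty\le N^2+N$.

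*Cycles.* Suppose a cycle starts with
$$\|Q-x\|_\infty\le(2N+2)\kappa T.\tag{6}$$
Turn all BSs on for $T$ slots. By Lemma 1(b) and induction, each increment is $-\frac1{4N}\mathbf 1+O(\kappa)$, and $\|Q-x\|_\infty$ stays below $T$. The run ends at
$$q'=x-\tfrac T{4N}\mathbf 1+O(\kappa T).$$

With BS $m$ alone on, the mean increment is $v^{(m)}=\lambda-e_m/y_m$. Solve
$$\sum_m\tau_mv^{(m)}=x-q'.$$
The matrix of this system is $(1-\frac1{4N})\mathbf 1\mathbf 1^{\mathsf T}-bI+O(\kappa)$. The unperturbed matrix has eigenvalue $1/4$ on $\mathbf 1$ and $-b$ on its orthogonal complement. Hence $\tau_m=T/N+O(\kappa T)\in[0,2T/N]$. Wake each BS $m$ alone for $\lfloor\tau_m\rfloor$ slots, in turn. This ends the cycle.

During this return phase, each queue gains at most $2T$ and loses at most $2T$. Thus $\|Q-x\|_\infty\le3T$ throughout, and no service is unused.

The final value of $Q-x$ is a bounded rounding error plus a sum of at most $2T$ centered vectors, which are independent given the history at the end of the run. Their coordinates are bounded by $(N+\frac12)\kappa$. So (6) holds again, which proves (a). Hoeffding's inequality gives (b).

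A cycle has at most $2N$ switch-offs, and its return phase has zero loss. At most $t/T+1$ cycles begin by time $t$. Lemma 2(a) now gives (c). ∎

In every upper bound below, we take $T=\lceil C'/\epsilon\rceil\le\epsilon^{-2}$ and show that $\Lambda\le C$, with $C$ independent of $C'$. For a large constant $C'$, the policy is then $\epsilon$-optimal.

## Appendix C: Proof of Theorem 1

### A. Random Resampling

The law of $J(t)$ converges to $\sigma$. By Lemma 2(b), $\sigma$ gives mass at least $1/3$ to $\mathbf 1$ and at least $1/3$ to the singletons. The switching rate is thus at least $\epsilon_s/9$, so $\epsilon_s\le C\epsilon$. Also $\mathbb E_\sigma|J|\le m^*+C\epsilon$.

The process $J$ is independent of the arrivals and channels. So Lemma 1(a) and the nonnegativity of $Q$ give
$$\mathbb E[y\cdot Q(t+n)\mid J(\cdot)]\ge\gamma\Big(\sum_{s=t}^{t+n-1}(m^*-|J(s)|)\Big)^+.$$

As $t\to\infty$, the law of this window converges to the stationary one. Given the resampling times, the stationary window splits into $k$ blocks of lengths $n_1,\dots,n_k$. Then
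$$X=\sum_s\big(\mathbb E_\sigma|J|-|J(s)|\big)=\sum_in_i\xi_i,$$
where the $\xi_i$ are i.i.d., centered and bounded, with variance at least $c$. Conditionally, $\mathbb EX^4\le C(\mathbb EX^2)^2$, so Hölder's inequality gives
$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge c\Big(\sum_in_i^2\Big)^{1/2}\ge cn/\sqrt k.$$
Since $\mathbb Ek\le1+Cn\epsilon$, Jensen's inequality shows that the backlog is at least
$$\frac{cn}{\sqrt{1+Cn\epsilon}}-Cn\epsilon.$$
Take $n=\lceil a\epsilon^{-3}\rceil$ with a small constant $a$. ∎

### B. Max-Weight

*Upper bound.* Apply Lemma 3 with $x=T^{3/2}\hat y$. If $\|q-x\|_\infty\le T$, then $q/\|q\|$ is within $C/\sqrt T$ of $\hat y$. By Lemma 1(b), the loss is at most $C/T$ per slot, so $\Lambda\le C$. The backlog is at most $CT^{3/2}$.

*Lower bound.* Fix $\theta$. Since $\lambda$ ranges over the lattice points of a cube of side $2\kappa$, we can choose it so that $v$ is at distance at least $\kappa/2$ from the line $\mathbb R\hat y$. Apply Lemma 4 with a constant $p=p_0$ so small that at least $3T/4$ indices are good.

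Let $q\in\mathcal E_\theta^\phi$. Since $\mathbb P(H=0)\ge4^{-N}$, some Max-Weight choice $r$ at $(q,h=0)$ is within $4^N/\sqrt T$ of $u(0)$. This $r$ is not a solo vector, so $\|r-\sqrt Nq/\|q\|\|\le C\epsilon$ by Lemma 1(b). Also $\|u(0)-\sqrt N\hat y\|\le C\epsilon^2$. Hence $q/\|q\|$ is within $C/\sqrt T$ of $\hat y$.

Every good center is therefore within $CB/\sqrt T+\sqrt T$ of the line $\mathbb R\hat y$. Two good indices differ by at least $T/2$, so
$$\kappa T/4\le CB/\sqrt T+2\sqrt T.$$
Thus $B\ge cT^{3/2}\ge c\epsilon^{-3/2}$. ∎

## Appendix D: Proof of Theorem 2

### A. Upper Bound

Let $\mathcal Y$ be a maximal $T^{-1/2}$-separated set of possible values of $\hat y$. We call its elements *labels*. There are at most $CT^{(N-1)/2}$ of them.

Divide the labels evenly among $L$ weighted schedulers. Each scheduler gives each of its labels a separate cube of side $3T$, and uses that label as $w(q)$ on the cube. These cubes fit in a larger cube of side $CT\lceil\#\mathcal Y/L\rceil^{1/N}$ with lowest corner $4T\mathbf 1$.

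Given the statistics, choose a label within $T^{-1/2}$ of $\hat y$ and the scheduler that holds it. Let $x$ be the center of its cube. Lemma 1(b) gives $\Lambda\le C$, and Lemma 3 gives the bound. ∎

### B. Lower Bound

The bound $c/\epsilon$ is in Lemma 2. For the other term, fix a list of $L$ schedulers that achieves backlog $B$ in Definition 2.

Put $\nu=\mathcal V(\sqrt\epsilon)$, $p=c_1\nu$ and $T=\lfloor p^2/\epsilon\rfloor$, where the small constant $c_1$ is chosen below. If $T$ is bounded by a constant, then $\nu\le C\sqrt\epsilon$ and the claim follows from $B\ge c/\epsilon$. So assume that $T$ is large, and put $\delta=T^{-1/2}\ge\sqrt\epsilon$.

Let $\mathcal E_\theta$ be the union of the sets $\mathcal E_\theta^\phi$ over the list, restricted to the ball of radius $CB$ about the origin.

*Step 1: Different prices need different states.* If $q\in\mathcal E_\theta^\phi$, then
$$\mathbb E\big[\|S-u(0)\|\ \big|\ Q=q,\ J=\mathbf 1,\ H=0\big]\le4^N\delta.$$
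The conditional law of $S$ here does not depend on $\theta$. As $\theta$ varies, $\hat y$ covers a spherical cap of radius $c$. We can therefore choose a set $\Theta$ of at least $cT^{(N-1)/2}$ values of $\theta$ whose vectors $u(0)$ are more than $2\cdot4^N\delta$ apart. For each $\phi$, the sets $\mathcal E_\theta^\phi$ with $\theta\in\Theta$ are disjoint. Hence
$$\sum_{\theta\in\Theta}{\rm vol}(\mathcal E_\theta)\le CLB^N.\tag{7}$$

*Step 2: The runs for one price form a Kakeya set.* Fix $\theta$. As $\lambda$ varies, $v$ ranges over a grid of spacing $1/D$ in a cube of side $2\kappa$, and $c\le\|v\|\le1$. Choose at most $C\delta^{-(N-1)}$ values of $\lambda$ whose directions $v/\|v\|$ are $\delta$-dense in a cap of radius $c$. For each, Lemma 4 supplies a segment $x+[0,T]v$.

Let $X$ be the union of the closed $\sqrt T$-neighborhoods of these segments. It contains a segment of length $cT$ in every direction of the cap. After scaling by $1/(cT)$, a bounded number of rotated copies of $X$ form a Kakeya set. Therefore
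$${\rm vol}(X^{\sqrt T})\ge c_2\mathcal V(\delta)T^N\ge c_2\nu T^N.$$

*Step 3: Bad indices contribute little.* Split $\{1,\dots,T\}$ into intervals with between $\sqrt T$ and $3\sqrt T$ indices each. Cover $X^{\sqrt T}$ by balls of radius $C\sqrt T$, one for each segment and interval, centered at a good center whenever the interval has one.

On each segment, at most $Cp\sqrt T$ intervals have no good index. The balls of all such intervals have total volume at most
$$C\delta^{-(N-1)}\cdot p\sqrt T\cdot T^{N/2}=CpT^N.$$
Choose $c_1$ so that this is at most $c_2\nu T^N/2$. The balls with good centers then cover volume at least $c_2\nu T^N/2$. So there are at least $c\nu T^{N/2}$ good centers at mutual distance greater than $2\sqrt T$. By (2),
$${\rm vol}(\mathcal E_\theta)\ge c\,\nu^{1+N/2}\,T^N.$$

Substituting in (7) gives $B\ge cL^{-1/N}T^\beta\nu^{1/N+1/2}$. Finally, $T\ge c\nu^2/\epsilon$ and $2\beta+\frac1N+\frac12=\frac72$. ∎

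### C. The Exponent 5/4 in Every Dimension

We use the following consequence of the Kakeya maximal estimates of Córdoba [15] for $N=2$ and Wolff [16] for $N\ge3$. Fix a spherical cap and $\alpha,\zeta>0$. Suppose that, for every direction in the cap, a measurable set $Y$ fills a fraction at least $\alpha$ of some tube of length $1$ and radius $\delta$ in that direction. Then
$${\rm vol}(Y)\ge c'\delta^{(N-2)/2+\zeta},$$
where $c'>0$ does not depend on $Y$ or $\delta$.

Take $L=1$ and the constant $p=p_0$ of Appendix C. The proof of (7) is unchanged. Replace each point of $\mathcal E_\theta$ by the cube of side $1/D$ centered there.

For each $\lambda$, Lemma 4 gives at least $c\sqrt T$ disjoint good balls along its segment. So, for every direction in a cap of radius $c$, the resulting set fills a constant fraction of a tube of length $T$ and radius $3\sqrt T$. After rescaling, the estimate above gives ${\rm vol}(\mathcal E_\theta)\ge T^{N-(N-2)/4-o(1)}$. Now (7) yields $B^N\ge T^{5N/4-o(1)}$, and $T\ge c/\epsilon$. ∎

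## Appendix E: Proof of Theorem 3

Put
$$\delta=T^{-1/4},\qquad\rho=\delta T=T^{3/4},\qquad\nu=\mathcal V(\delta),\qquad k=\nu^{-1/(2N)}.$$
Since $c\delta^{N-1}\le\nu\le1$, we have $1\le k\le CT^{1/8}$.

Choose a Kakeya set with ${\rm vol}(K^\delta)\le2\nu$, and replace it by $(K+\mathbb Z^N)\cap[-2,2]^N$. The new set $K$ is still a Kakeya set, and ${\rm vol}(K^\delta)\le C\nu$.

### A. Construction of the Scheduler

Let $\Omega$ be a $\delta/4$-net of the unit sphere with $\#\Omega\le C\delta^{-(N-1)}$. A *lane* with base $x$ and direction $\omega$ is the $\rho$-neighborhood of $x+[0,T]\omega$. For each $\omega\in\Omega$, fix a lane whose axis lies in $TK$.

Partition space into grid cubes of side $\rho$, called *tiles*. Each lane meets at most $C/\delta$ tiles. Let $P$ be the set of tiles met by at least one lane. These tiles lie within distance $C\rho$ of $TK$, so $\#P\le C\nu\delta^{-N}$.

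*Shared rooms.* Take the labels $\mathcal Y$ of Appendix D. Using a maximal $k/\sqrt T$-separated subset, divide them into at most
$$R=C(\sqrt T/k)^{N-1}$$
groups, each of diameter at most $2k/\sqrt T$ and size at most $Ck^{N-1}$. Give each group its own cube of side $CT$, called a *room*.

Each label $i$ receives a copy $P+z_i$, with the corresponding lanes, inside the room of its group. In local coordinates, the shifts $z_i$ are independent and uniform on $\rho\{0,\dots,\lceil1/\delta\rceil\}^N$. A given tile belongs to $P+z_i$ with probability at most $C\nu$.

Call a tile *contested* if it belongs to two copies. The lane of a pair $(i,\omega)$ meets at most $Ck^{N-1}\nu/\delta$ contested tiles in expectation. Call the pair *blocked* if its lane meets more than $1/(k^2\delta)$ of them. By Markov's inequality, this has probability at most
$$Ck^{N+1}\nu=Ck^{-(N-1)}.$$
Fix shifts for which at most $Ck^{-(N-1)}\#\mathcal Y\,\#\Omega$ pairs are blocked. On each tile covered by a copy, let $w(q)$ be the label of one of the copies covering it.

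*Private lanes.* Give each blocked pair $(i,\omega)$ a new lane in direction $\omega$, on which $w(q)=i$. An extra room holds $c\delta^{-(N-1)}$ disjoint parallel lanes. Grouping the blocked pairs by direction, the number of extra rooms is at most
$$\#\Omega+C\delta^{N-1}k^{-(N-1)}\#\mathcal Y\,\#\Omega\le CR.$$
Here we used $1/\delta\le C\sqrt T/k$.

Pack all the rooms into a cube of side $CTR^{1/N}$ with lowest corner $4T\mathbf 1$. At every remaining state, let $w(q)$ be an arbitrary label. All weights are admissible, and the scheduler does not depend on the statistics.

### B. Cost and Backlog

Given the statistics, choose a label $i$ within $T^{-1/2}$ of $\hat y$, and $\omega\in\Omega$ within $\delta/4$ of $v/\|v\|$. Use the private lane of $(i,\omega)$ if the pair is blocked, and its shared lane otherwise. Apply Lemma 3 with $x$ equal to the base of this lane.

Consider one run. By Lemma 3(b) and Hoeffding's inequality, with probability at least $1-2/T$ both of the following hold:

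- the run starts within $T^{2/3}$ of $x$;
- all partial sums of $A-u(H)-v$ during the run have norm at most $T^{2/3}$.

Work on this event. Inside the lane, every weight is within $3k/\sqrt T$ of $\hat y$, so $\|S-u(H)\|\le Ck/\sqrt T$ by Lemma 1(b). If the queue vector is in the lane in the first $s$ slots of the run, its position after those slots is within
$$2T^{2/3}+Ck\sqrt T\le2T^{2/3}+CT^{5/8}\le\rho/2$$
of $x+sv$. That point is within $\rho/4$ of the axis. By induction, the whole run stays in the lane.

By Lemma 3(a), the run spends at most $C\rho$ slots in any tile. So it uses a label other than $i$ in at most $C\rho/(k^2\delta)=CT/k^2$ slots. Lemma 1(b) bounds the loss by $Ck^2/T$ in each of those slots and by $C/T$ in every other slot. The total is at most $C$.

The exceptional event adds at most $CT\cdot2/T$ to the expected loss. Thus $\Lambda\le C$, and the policy is $\epsilon$-optimal. Its backlog is at most
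$$CTR^{1/N}\le CT^\beta\nu^{(N-1)/(2N^2)}\le C\epsilon^{-\beta}\,\mathcal V(\epsilon^{1/4})^{1/(4N)}.\qquad∎$$

## Appendix F: Proof of Corollary 1

By Theorems 2 and 3, $B_1(\epsilon)=\epsilon^{-\beta+o(1)}$ if and only if $\mathcal V(\delta)=\delta^{o(1)}$. A compact set has lower Minkowski dimension $N$ exactly when ${\rm vol}(K^\delta)=\delta^{o(1)}$. So the condition on $\mathcal V$ implies that every Kakeya set has this dimension. The converse is a standard limiting construction, which we include for completeness.

Suppose that, for some $a>0$, we have $\mathcal V(\delta)\le\delta^a$ for arbitrarily small $\delta$. Call a compact set *full* if, for every slope $\xi\in[0,1]^{N-1}$, it contains a graph $\{(t,z+t\xi):0\le t\le1\}$. If $K$ is a Kakeya set, then
$$K'=(2\sqrt NK+\mathbb Z^N)\cap\big([0,1]\times[0,2]^{N-1}\big)$$
is full, and ${\rm vol}((K')^\delta)\le C\,{\rm vol}(K^\delta)$. So for arbitrarily small $\delta$ there is such a $K'$ with ${\rm vol}((K')^\delta)\le C\delta^a$.

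Let $F$ be full and let $n\ge1$. For each $\xi\in\{0,\frac1n,\dots,\frac{n-1}n\}^{N-1}$, choose a graph $t\mapsto z_\xi+t\xi$ in $F$, and put
$$F'=\bigcup_\xi\{(t,\ z_\xi+t\xi+z/n):(t,z)\in K'\}.$$
The set $F'$ is full and lies within $2\sqrt N/n$ of $F$. It is a union of $n^{N-1}$ images of $K'$ under $C$-Lipschitz maps, so ${\rm vol}((F')^{2\delta})\le Cn^{N-1}\delta^a$.

Repeat this step, each time choosing first $n$ large and then $\delta$ small. We obtain full sets $F_i$ and scales $\delta_{i+1}\le\delta_i/2$ with
$$F_{i+1}\subset F_i^{\delta_i/2},\qquad{\rm vol}(F_i^{2\delta_i})\le\delta_i^{a/2}.$$
The sets $F_i^{\delta_i}$ are nested. Their intersection $F_\infty$ is full by compactness, and ${\rm vol}(F_\infty^{\delta_i})\le\delta_i^{a/2}$. A finite union of rotated copies of $F_\infty$ is then a Kakeya set of lower Minkowski dimension at most $N-a/2$.

This proves the equivalence. The cases $N=2,3$ follow from [12] and [13]. ∎

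## References

[1] S. Krishnasamy, P. T. Akhil, A. Arapostathis, R. Sundaresan and S. Shakkottai, "Augmenting Max-Weight with explicit learning for wireless scheduling with switching costs," arXiv:1808.01618, 2018.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[3] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] C.-H. Wang, J. Llorca, A. M. Tulino and T. Javidi, "Dynamic cloud network control under reconfiguration delay and cost," arXiv:1802.06581, 2018.

[6] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Automat. Control*, vol. 56, 2011.

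[7] L. Huang, X. Liu and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592, 2014.

[8] Y. Liu, V. Y. F. Tan and Y. Xu, "Finite-time minimax bounds and an optimal Lyapunov policy in queueing control," arXiv:2506.18278, 2025.

[9] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[10] N. Bouman, S. Borst and J. van Leeuwaarden, "Delay performance and mixing times in random-access networks," arXiv:1305.3774, 2013.

[11] A. S. Besicovitch, "On Kakeya's problem and a similar one," *Math. Z.*, vol. 27, 1928.

[12] R. O. Davies, "Some remarks on the Kakeya problem," *Proc. Cambridge Philos. Soc.*, vol. 69, 1971.

[13] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655, 2025.

[14] OpenAI, "Every four-dimensional Kakeya set has full Hausdorff dimension," preprint, github.com/openai/math, 2026.

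[15] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[16] T. Wolff, "An improved bound for Kakeya type maximal functions," *Rev. Mat. Iberoamericana*, vol. 11, 1995.
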